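# How much independence does inference on weak latent factors need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a panel with $N\asymp T$, inference on an individual factor value is known to be possible at a signal-to-noise ratio (SNR) $\theta\gg N^{1/4}$ under fourth-moment conditions on the noise. A polylogarithmic SNR suffices when the noise is a linear transform of independent variables. We show that no estimator can close this gap, and we determine the rates in between. If the joint cumulants of the noise are summable up to order $k$, and $d=\lfloor k/2\rfloor$, the minimax error for one factor value is of order $\min\{1,\theta^{-1}+\sqrt N\theta^{-d-1}\}$. Principal component analysis (PCA) attains it. For $k=4$, this proves that the consistency and normality exponents of Bai and Ng (2023) are sharp. At a subpolynomial SNR, the oracle rate requires control of $(1+o(1))\log N/\log\theta$ moments. The lower bound rests on a coupling. With probability close to one, a panel with i.i.d. Gaussian noise equals a second panel in which a chosen factor value has the opposite sign, and whose noise has exactly Gaussian moments up to order $2d+1$. We also find the minimax rates when the factors are random and independent of the noise. Factors and loadings then have different thresholds, which are $N^{1/4}$ and $N^{1/6}$ under four moments.

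## 1 Introduction

Factor models summarize $N$ series observed at $T$ dates by a few latent variables, usually estimated by PCA. The classical inferential theory (Bai, 2003) treats pervasive factors, whose SNR $\theta$ is of order $\sqrt N$. Later work allows weaker factors. Suppose that $N\asymp T$ and write $\theta^2=N^\alpha$. Bai and Ng (2023) proved that the PCA estimate of a single factor value is consistent when $\alpha>1/3$ and asymptotically normal when $\alpha>1/2$. Choi and Yuan (2024) lowered these exponents, and Fan, Yan and Zheng (2024) reached $\theta\gg\log^{3/2}N$.

Table 1 of Fan, Yan and Zheng places the requirements $N^{1/4}$, $N^{1/6}$ and $\log^{3/2}N$ side by side. These were obtained under different kinds of assumption. Bai and Ng restrict the spectral norm of the noise and, in essence, its first four moments. Fan, Yan and Zheng take the noise to be a linear transform of independent variables, which restricts its moments of every order. Does the improvement come from a better analysis or from the additional independence? More precisely, how strong must a factor be if weak dependence is assumed only for the first $k$ moments?

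We answer this question for all estimators. With $d=\lfloor k/2\rfloor$, a factor value can be estimated consistently exactly when $\alpha>1/(d+1)$. It can be estimated at the rate available with known loadings exactly when $\alpha\ge1/d$. The exponents of Bai and Ng are the case $d=2$.

The main step is to decompose the same data in two ways. Starting from a panel with i.i.d. Gaussian noise, we reverse the sign of one factor value and slightly move the remaining factor values and the loadings. The movement is chosen so that every rotation-invariant polynomial of low degree in the noise keeps its value. A rare compensating move then restores all moments up to order $2d+1$. Since the data are unchanged with high probability, no diagnostic can detect the dependence responsible for the failure.

That construction lets the law of the noise depend on the factors. A second one treats i.i.d. factors that are independent of the noise, as in Fan, Yan and Zheng. In that model $d$ is rounded up to an even integer for factors and to an odd integer for loadings.

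Section 2 gives the model, and Section 3 states the results. Section 4 compares them with the closest work. Section 5 draws consequences for econometric practice. Sections 6 and 7 discuss further literature and limitations. All proofs are in the appendices.

## 2 Model, assumptions, and notation

### 2.1 Model setup

We observe the $N\times T$ panel
$$X=BF^\top+E,$$
where $B$ has rows $b_i^\top$, $F$ has rows $f_t^\top$, and both have $r$ columns. Throughout, $c_0^{-1}\le T/N\le c_0$ for a fixed $c_0$. The constant $K$ is fixed and large enough in terms of $c_0$. The rank $r\le K$ is known.

Let $U\Lambda V^\top$ be the compact SVD of $T^{-1/2}BF^\top$, and let $\widehat U\widehat\Sigma\widehat V^\top$ be the rank-$r$ truncated SVD of $T^{-1/2}X$. The PCA estimators are $\widehat B=\widehat U\widehat\Sigma$ and $\widehat F=\sqrt T\,\widehat V$. We resolve the rotation as Fan, Yan and Zheng do. With $R$ the orthogonal polar factor of $\widehat V^\top V$, the targets are
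$$B^\circ=U\Lambda R^\top,\qquad F^\circ=\sqrt T\,VR^\top .$$
For $r=1$, the matrix $R$ is a global sign.

A typical factor value has size $1$, and a typical loading has size $\theta/\sqrt N$. For a given date $t$ and unit $i$ we therefore use the losses
$$\ell_F=\min\{1,\|\tilde f_t-f_t^\circ\|\},\qquad \ell_B=\min\{1,\sqrt N\,\theta^{-1}\|\tilde b_i-b_i^\circ\|\}.$$
For a class $\mathcal P$ of models, $\mathcal R_F(\mathcal P)$ and $\mathcal R_B(\mathcal P)$ denote the minimax expected losses over all estimators. Regression on known loadings, or on known factors, gives a loss of order $1/\theta$. We call this the oracle rate.

### 2.2 Basic assumptions

**Assumption 1 (weak dependence of order $k$).** The noise satisfies $\mathbb EE=0$ and $\mathbb P(\|E\|>K\sqrt N)\le1/N$. For $2\le l\le k$,
$$\max_{a_1}\sum_{a_2,\dots,a_l}\big|\operatorname{cum}(E_{a_1},\dots,E_{a_l})\big|\le K^l\,l!,$$
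where each $a_j$ ranges over the pairs $(i,t)$.

This allows nonlinear dependence across both units and dates. The noise $E=\Sigma_\varepsilon^{1/2}Z$ of Fan, Yan and Zheng satisfies it for every $k$, with a suitable $K$, when $\|\Sigma_\varepsilon^{1/2}\|_1=O(1)$. Indeed, by multilinearity the sum is at most $\|\Sigma_\varepsilon^{1/2}\|_1^l\max_{i,t}|\operatorname{cum}_l(Z_{it})|$.

We consider two models for the factors.

**Assumption 2 (fixed factors).** The matrices $B,F$ are deterministic, $\Lambda\succeq\theta I_r$, and $\|U\|_{2,\infty},\|V\|_{2,\infty}\le K\sqrt{\log N/N}$.

**Assumption 3 (independent factors).** The matrix $B$ is deterministic, its $r$-th singular value is at least $\theta$, and an orthonormal basis $U_0$ of its column space satisfies $\|U_0\|_{2,\infty}\le K\sqrt{\log N/N}$. The $f_t$ are independent of one another and of $E$, with mean zero, identity covariance and sub-Gaussian norm at most $K$.

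Let $\mathcal P^{\rm fix}_k(\theta)$ be the class defined by Assumptions 1 and 2. Let $\mathcal P^{\rm ind}_k(\theta)$ be the class defined by Assumptions 1 and 3.

Our lower bounds use noise of a much more special kind. We say that $E$ is **Gaussian to order $n$** if $\mathbb P(\|E\|>K\sqrt N)\le1/N$ and every polynomial of degree at most $n$ in its entries has the same mean as for i.i.d. $\mathcal N(0,1)$ entries. Such noise satisfies Assumption 1 for $k\le n$. It also satisfies every other condition on the first $n$ moments that Gaussian white noise satisfies.

### 2.3 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{2,\infty}$ for the largest row norm, and $\|\cdot\|_1$ for the largest absolute row sum. The dimension $N$ is always sufficiently large. Constants $c,C$ may change from line to line. They depend on $c_0$, $K$ and any parameter declared fixed. For an integer $D\ge1$, put
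$$\psi_D=\min\Big\{1,\ \frac1\theta+\frac{\sqrt N}{\theta^{D+1}}\Big\}.$$

## 3 Main results

### 3.1 Two models behind the same panel

**Theorem 1.** Fix $\eta\in(0,1)$. There is a constant $C_1$ such that the following holds for all $N,\theta\ge C_1$ and all $d\ge1$. Put
$$\varphi=\min\{1,\sqrt N(C_1\theta)^{-d-1}\}.$$
There are two one-factor models $(B,F,E)$ and $(B^*,F^*,E^*)$ on one probability space with these properties.

(i) In each model the loading and factor vectors are independent. They are uniform on the spheres of radii $\theta$ and $\sqrt T$, subject to $f_T=\varphi$ and $f_T^*=-\varphi$.

(ii) The matrix $E$ has i.i.d. $\mathcal N(0,1)$ entries and is independent of $(B,F)$. Given $(B^*,F^*)$, the matrix $E^*$ is Gaussian to order $2d+1$. If $d\ge2$, then $(E^*F^*,E^{*\top}B^*)$ has exactly the conditional law that it would have under i.i.d. Gaussian noise.

(iii) With probability at least $1-\eta$,
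$$BF^\top+E=B^*F^{*\top}+E^*\qquad\text{and}\qquad\|F-F^*\|\le\sqrt T/4 .$$

The same holds with the constraints in (i) replaced by $b_N=-b_N^*=\varphi\theta/\sqrt N$.

The bound on $\|F-F^*\|$ shows that the reversal is unrelated to the global sign ambiguity. Since $C_1$ does not depend on $d$, the number of matched moments may grow with $N$.

The next theorem gives a lower bound when the factors are independent of the noise.

**Theorem 2.** Fix $D\ge1$, and let $C\le\theta\le\sqrt N$ for a sufficiently large $C$. Let $B\sim\mathcal N(0,4\theta^2I_N/N)$ and $F\sim\mathcal N(0,I_T)$. There is a noise matrix $E$, Gaussian to order $2D+1$ given $B$, such that $(B,E)$ is independent of $F$ and every estimator satisfies
$$\mathbb P(\ell\ge c\,\psi_D)\ge c .$$
Here $\ell=\ell_F$ at date $T$ if $D$ is even, and $\ell=\ell_B$ at unit $N$ if $D$ is odd.

### 3.2 A first-order expansion under finitely many moments

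Let $d=\lfloor k/2\rfloor$. Under Assumption 2, set $D_F=D_B=d$. Under Assumption 3, let $D_F$ be the least even integer that is at least $d$, and $D_B$ the least odd integer that is at least $d$.

**Theorem 3.** Let $2\le k\le2\log N$ and $C\sqrt{\log N}\le\theta\le\sqrt N$, with $C$ sufficiently large. Suppose that Assumption 1 and either Assumption 2 or Assumption 3 hold. Define remainders by
$$\Lambda R^\top(\widehat f_t-f_t^\circ)=U^\top E_{\cdot t}+\mathrm{rem}^F_t,\qquad \sqrt T\,R^\top(\widehat b_i-b_i^\circ)=V^\top E_{i\cdot}^\top+\mathrm{rem}^B_i .$$
There is an event $\mathcal E$ of probability at least $1-C/N$ such that, for every $t$ and $i$,
$$\mathbb E\|\mathrm{rem}^F_t\|1_{\mathcal E}\le\frac{C\sqrt{\log N}}\theta+\sqrt N\Big(\frac C\theta\Big)^{D_F},\qquad
\mathbb E\|\mathrm{rem}^B_i\|1_{\mathcal E}\le\frac{C\sqrt{\log N}}\theta+\sqrt N\Big(\frac C\theta\Big)^{D_B}.$$
The constants depend neither on $k$ nor on the condition number of $\Lambda$.

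The leading terms are the normalized errors of the oracle regressions. When the bounds vanish, PCA inherits any central limit theorem that these terms satisfy.

### 3.3 Implications: minimax rates and the number of moments

**Corollary 1 (Minimax rates).** Fix $k\ge2$ and let $C\sqrt{\log N}\le\theta\le\sqrt N$. For both $\mathcal P=\mathcal P_k^{\rm fix}(\theta)$ and $\mathcal P=\mathcal P_k^{\rm ind}(\theta)$,
$$\mathcal R_F(\mathcal P)\asymp\psi_{D_F},\qquad\mathcal R_B(\mathcal P)\asymp\psi_{D_B}.$$
PCA attains these rates.

Thus, with $D$ the relevant exponent, consistency holds if and only if $\theta\gg N^{1/(2D+2)}$. The oracle rate holds if and only if $\theta\gtrsim N^{1/(2D)}$.

**Corollary 2 (Number of moments).** Suppose that $\theta/\sqrt{\log N}\to\infty$ and $\theta=N^{o(1)}$. Fix $\epsilon\in(0,1)$, and let $\mathcal R$ be either minimax risk over $\mathcal P_k^{\rm fix}(\theta)$.

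(i) If $k\ge(1+\epsilon)\log N/\log\theta$, the remainders in Theorem 3 tend to zero in probability, and $\theta\mathcal R=O(1)$.

(ii) If $2\le k\le(1-\epsilon)\log N/\log\theta$, then $\theta\mathcal R\to\infty$.

At $\theta=\log^{3/2}N$, for example, about $\tfrac23\log N/\log\log N$ moments are necessary and sufficient.

## 4 Comparison with previous work

Table 1 lists the first thresholds. Each entry is necessary for every estimator and sufficient for PCA.

**Table 1. Order of the smallest SNR at which the oracle rate is attainable.**

| Moments controlled | Fixed factors: factor or loading | Independent factors: factor | Independent factors: loading |
|---|---|---|---|
| 2 or 3 | $N^{1/2}$ | $N^{1/4}$ | $N^{1/2}$ |
| 4 or 5 | $N^{1/4}$ | $N^{1/4}$ | $N^{1/6}$ |
| 6 or 7 | $N^{1/6}$ | $N^{1/8}$ | $N^{1/6}$ |
| 8 or 9 | $N^{1/8}$ | $N^{1/8}$ | $N^{1/10}$ |

- **Bai and Ng (2023)** prove that $\alpha>1/3$ and $\alpha>1/2$ are sufficient; see also Jiang, Uematsu and Yamagata (2023). Apart from a spectral norm bound, the conditions in Bai and Ng's Assumptions A1 and A3 follow from Gaussian moments up to order four and Markov's inequality. They therefore hold in both models of Theorem 1 with $d=2$. The central limit theorems in their Assumption B hold by part (ii). Under their assumptions, then, no estimator of $f_t$ is guaranteed to be consistent when $\alpha\le1/3$, or to have the oracle rate when $\alpha<1/2$.

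- **Choi and Yuan (2024)** attribute the restriction $\alpha>1/2$ to the method of proof. They relax it using independence, or bounds on conditional expectations given distant observations. Theorem 1 shows that some information beyond five moments is needed for such an improvement with fixed factors. Their assumptions are not moment conditions, so our lower bounds do not apply to their class.

- **Fan, Yan and Zheng (2024)** work with noise that satisfies Assumption 1 to all orders when $\|\Sigma_\varepsilon^{1/2}\|_1=O(1)$. Theorem 2 keeps their assumptions on the factors and has $\Sigma_\varepsilon=I_N$. It shows that their polylogarithmic threshold is lost if independence of the innovations is replaced by any fixed number of moment identities. For their model with incoherent loadings, Theorem 3 gives the expansion of a prescribed row once $\theta\gg\sqrt{\log N}$. Their theorem is stronger in other respects, since it is uniform over rows and covers general aspect ratios.

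To our knowledge, no earlier lower bound ties the required factor strength to the order of the dependence assumption.

## 5 Applications in econometrics

### 5.1 Confidence intervals for factors

One might hope for an interval that is valid under $k$ moments and becomes short when the noise happens to be independent. The coupling rules this out.

**Corollary 3.** Suppose that an interval covers $f_T^\circ$ with probability at least $1-a$ in every one-factor model of $\mathcal P_k^{\rm fix}(\theta)$. In the Gaussian model of Theorem 1 with $d=\lfloor k/2\rfloor$, its length is at least $2\varphi$ with probability at least $1-2a-\eta-o(1)$.

For fixed $k$ and $1\ll\theta\ll N^{1/(2d)}$, this length exceeds the oracle length by a diverging factor. A preliminary test of the residuals cannot help. By Theorem 1(iii), the rejection probabilities of any test in the two models differ by at most $\eta$.

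### 5.2 Comparing two betas

Take the loading version of Theorem 1 and replace the last two rows $x_{N-1},x_N$ by $(x_{N-1}\mp x_N)/\sqrt2$. This rotation preserves Gaussian moments and leaves $\widehat V$ unchanged. The two betas now differ by $\sqrt2\,\varphi\theta/\sqrt N$, which is of the order of $\theta\varphi$ standard errors. Their order is reversed between the two models. Any rule for deciding which aligned beta is larger therefore has error probabilities that sum to at least $1-\eta-o(1)$.

## 6 Other related works

Onatski (2012) proved that PCA is inconsistent at bounded SNR. Zhu (2019) studied minimax rates and adaptation for entrywise inference without strong factors. Agterberg, Lubberts and Priebe (2022) and Lyu and Yuan (2025) give entrywise limit theorems for variants of PCA under dependent noise.

The tools behind Theorem 3 are standard. Series expansions of eigenvectors appear in Eldridge, Belkin and Wang (2018) and Cape, Tang and Priebe (2019). Summable cumulants are classical in time series (Brillinger, 1975), and Erdős, Krüger and Schröder (2019) use cumulant conditions of all orders for correlated random matrices.

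The new ingredients are the constructions in Theorems 1 and 2. They have precedents in spirit in the $k$-wise independent random graphs of Alon and Nussboim (2008), and in the Gaussian moment matching that Diakonikolas, Kane and Stewart (2017) use for computational lower bounds. Reducing moments to orthogonal invariants is also central to Kunisky, Moore and Wein (2024). Lemma 2 below is a block version of Gaussian bidiagonalization (Silverstein, 1985).

## 7 Conclusions and discussions

The SNR needed for inference on a weak factor is determined by the order up to which the noise is known to be weakly dependent. At each fixed order, PCA is rate-optimal.

The lower bounds concern a prescribed unit or date, and they use noise built for that purpose. Most rows are unaffected. The last term of (C.1) below, which causes the loss in rate, has squared row norms summing to at most $C(C/\theta)^{2D}$. It can therefore exceed $N^{-1/2}$ only for a vanishing fraction of the rows.

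We have not treated general aspect ratios or the estimation of standard errors. With independent factors, our lower bound is proved only for a fixed number of moments.

## Appendix A. Proof of Theorem 1: Two models behind the same panel

### A.1 Some useful lemmas

Let $r=1$. For loadings, put $M=X/\sqrt T$ and $(p,q)=(N-1,T)$. For factors, put $M=X^\top/\sqrt N$ and $(p,q)=(T-1,N)$. Split off the last row:
$$M=\begin{pmatrix}Y\\y^\top\end{pmatrix},\qquad Y=\lambda uv^\top+W,\qquad y=\beta v+w.\tag{A.1}$$
Here $u\in\mathbb R^p$ and $v\in\mathbb R^q$ are unit vectors. For loadings, $v=F/\|F\|$ and $(\lambda u,\beta)=\|F\|B/\sqrt T$. For factors, $v=B/\|B\|$ and $(\lambda u,\beta)=\|B\|F/\sqrt N$.

Gaussian noise means that $W$ and $w$ have i.i.d. $\mathcal N(0,1/q)$ entries. In that case $\|W\|\le C_0$ and $\|w\|\le2$ outside an event of probability $e^{-cq}$, where $C_0\ge1$ depends only on $c_0$. We take $K$ so large that $\|W\|\le C_0+1$ and $\|w\|\le3$ imply $\|E\|\le K\sqrt N$.

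Regard $\mathbb R^p$ and $\mathbb R^q$ as orthogonal subspaces of $\mathbb R^{p+q}$. Write
$$\mathcal W=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix},$$
and define $\mathcal Y$ in the same way. The group $O(p)\times O(q)$ maps a *configuration* $(u,v,W,w)$ to $(O_1u,O_2v,O_1WO_2^\top,O_2w)$. The *basic invariants* are
$$\operatorname{tr}\mathcal W^m\qquad\text{and}\qquad\langle a,\mathcal W^ma'\rangle,\quad a,a'\in\{u,v,w\}.$$
Degree always means degree in $(W,w)$.

**Lemma 1.** Let a random configuration have an invariant law and finite moments. Suppose that every product of basic invariants of total degree at most $n$ has the same mean as under Gaussian noise. Then, given $(u,v)$, the moments of $(W,w)$ up to order $n$ are almost surely the Gaussian ones. The same holds if one of $u,v$ is omitted throughout.

*Proof.* By the first fundamental theorem for the orthogonal group (Weyl, 1939), invariant multilinear forms are spanned by products of inner products. Applied to both groups, it shows that invariant polynomials are spanned by complete contractions of copies of $u,v,W,w$. Since $W$ has two indices and each vector has one, a connected contraction is a cycle or a path, that is, a basic invariant.

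Let $P(W,w)$ have degree at most $n$, and let $g(u,v)$ be any polynomial. The group average of $Pg$ is an invariant polynomial of degree at most $n$. Hence $\mathbb E[Pg]$ has its Gaussian value. By invariance, $(u,v)$ is uniform on a product of spheres. Polynomials are dense in $L^2$ of this law, so $\mathbb E[P\mid u,v]$ equals the Gaussian mean of $P$. ∎

Call a family of vectors *$\sigma$-independent* if the matrix having them as columns has least singular value at least $\sigma$.

**Lemma 2.** Let $u,v$ be fixed, let the noise be Gaussian, and let $1\le L\le\sqrt q$. With probability at least $1-e^{-cq}$, the vectors $\mathcal W^ma$, for $0\le m\le L$ and $a\in\{u,v,w\}$, are $C^{-L}$-independent.

*Proof.* Condition on $w$. We may assume that $u,v,w$ are $\frac12$-independent. Let $\mathcal K_m$ be the span of the vectors with exponent at most $m$, with $\mathcal K_{-1}=\{0\}$. Put $\mathcal N_m=\mathcal K_m\cap\mathcal K_{m-1}^\perp$. Each of these spaces is the sum of a subspace of $\mathbb R^p$ and a subspace of $\mathbb R^q$.

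Reveal the action of $\mathcal W$ on $\mathcal N_0,\mathcal N_1,\dots$ in turn. Once it is known on $\mathcal K_{m-1}$, the space $\mathcal K_m$ is determined, and the compression of $W$ to $\mathcal K_{m-1}^\perp$ is still Gaussian. Consider the map $\mathcal N_m\to\mathcal K_m^\perp$ that applies $\mathcal W$ and then projects. Its range is $\mathcal N_{m+1}$. It is a direct sum of two Gaussian matrices, each with at most three columns and at least $cq$ rows. Its least singular value is therefore at least $c$, except with probability $e^{-cq}$.

Suppose that this holds for all $m<L$ and that $\|W\|\le C_0$. Then each $\mathcal N_m$ has dimension three, so the vectors are linearly independent. Every unit vector of $\mathcal K_{m+1}$ can be written as $\mathcal Wx+x'$ with $x,x'\in\mathcal K_m$ of norm at most $C$. By induction, its coefficient vector has norm at most $C^{m+1}$. ∎

**Lemma 3.** Let $\Psi$ be a map between Euclidean spaces whose derivative is $\kappa$-Lipschitz. Suppose that the gradients of its components at $x_0$ are $\sigma$-independent. If $\|h\|\le\sigma^2/(4\kappa)$, there is a point $x$ with $\Psi(x)=\Psi(x_0)+h$ and $\|x-x_0\|\le2\|h\|/\sigma$.

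*Proof.* Let $J$ be the derivative at $x_0$, so that $\|J^+\|\le1/\sigma$. The map
$$a\mapsto J^+\{h-\Psi(x_0+a)+\Psi(x_0)+Ja\}$$
is a $\frac12$-contraction of the ball of radius $2\|h\|/\sigma$. Its fixed point $a$ gives $x=x_0+a$. Iteration from zero makes the choice measurable. ∎

**Lemma 4.** Suppose that one panel has two decompositions (A.1) with the same large $\lambda\asymp\theta$ and with $|\beta|,|\beta'|\le\lambda$. Suppose that the first has $\|E\|\le K\sqrt N$, and that the normalized factor vectors satisfy $\|V-V'\|\le1/4$. Then the two signs $R$ agree. Any estimate for the last row has loss at least $c\min\{1,\sqrt N|\beta-\beta'|/\theta\}$ in one of the decompositions.

*Proof.* Wedin's theorem gives $|\langle\widehat V,V\rangle|\ge1/2$, so $\langle\widehat V,V'\rangle$ has the same sign. The target is $R\beta$ for loadings and $R\sqrt T\beta/\sqrt{\lambda^2+\beta^2}$ for factors. The latter has derivative of absolute value at least $\sqrt T/(3\lambda)$ on $[-\lambda,\lambda]$. The triangle inequality finishes the proof. ∎

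### A.2 Proof of Theorem 1

In both versions, $\beta=\varphi\theta/\sqrt N$ and $\lambda\asymp\theta$ are deterministic. Put $n=2d+1$ and $\delta=A^{-d}$, where $A\ge3$ is a large constant. The constants $C$ below do not depend on $d$ or $A$. We choose $C_1$ after $A$, so that $\lambda\ge2C_0+2$ and $\lambda^d\beta\le\eta\delta$.

If $\lambda^dq^{-1/2}>\delta$, then $\beta\sqrt q\le\eta$. The laws $\mathcal N(\pm\beta v,I/q)$ are then within $\eta$ in total variation. A maximal coupling with the same $(u,v,W)$ proves the theorem, with both noises Gaussian. We therefore assume that $\lambda^dq^{-1/2}\le\delta$, which implies $d\le\log q$.

Fix $u,v$ and draw Gaussian $(W,w)$. Given $W$, the variable $\langle w,x\rangle$ has variance $\|x\|^2/q$. By Lemma 2 and Chebyshev's inequality, there is an event $\mathcal G$ of probability at least $1-\eta/2$ on which $\|W\|\le C_0$, $\|w\|\le2$, the conclusion of Lemma 2 holds with $L=n+2$, and, for $a\in\{u,v\}$,
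$$|\langle w,\mathcal W^ma\rangle|\le C^d\delta\quad(m\le n),\qquad\lambda|\langle y,\mathcal Y^ma\rangle|\le C^d\delta\quad(m\le d-1).\tag{A.2}$$
The second bound uses $\|Y\|\le2\lambda$. Steps 1–3 take place on $\mathcal G$.

*Step 1 – Independence away from the leading singular vectors.* Let $s\ge2$ be the largest singular value of $Y$, with singular vectors $\hat u,\hat v$. Let $P$ be the projection onto $\{\hat u,\hat v\}^\perp$. It commutes with $\mathcal Y$, and $\|\mathcal YP\|\le C_0$ by Weyl's inequality. Put $g_1=\lambda u$, $g_2=\lambda v$ and $g_3=y$. We claim that
$$\{P\mathcal Y^mg_j:\ m\le n,\ j\le3\}\ \text{ is }C^{-d}\text{-independent}.\tag{A.3}$$

We have $\mathcal Wx=\mathcal Yx-\langle v,x\rangle g_1-\langle u,x\rangle g_2$. By induction, each $\mathcal W^ma$ with $a\in\{u,v,w\}$ is a combination of the vectors $\mathcal Y^lg_j$, $l\le m$, with coefficients of total size at most $C^{m+1}$. The matrices of the two families, with exponents up to $n+2$, thus satisfy $\mathsf K_W=\mathsf K_Y\mathsf G$ for a square matrix $\mathsf G$ with $\|\mathsf G\|\le C^d$. By Lemma 2, $\mathsf G$ is invertible, and $\mathsf K_Y$ has least singular value at least $C^{-d}$.

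The operator $I-\mathcal Y^2/s^2$ has norm at most one and annihilates $\hat u$ and $\hat v$. For a coefficient vector $x$ supported on exponents at most $n$, it follows that
$$\|P\mathsf K_Yx\|\ge\|(I-\mathcal Y^2/s^2)\mathsf K_Yx\|=\|\mathsf K_Y\tilde x\|.$$
Here $\tilde x$ is $x$ minus $s^{-2}$ times a shift of $x$, so $\|\tilde x\|\ge\frac34\|x\|$. This proves (A.3).

*Step 2 – A second decomposition of the data.* For $x_1\in\mathbb R^p$ and $x_2\in\mathbb R^q$ in the range of $P$, consider the functions
$$\langle x_1,\mathcal Y^mx_1\rangle,\ \ \langle x_2,\mathcal Y^mx_2\rangle\ \ (m\le n\text{ even}),\qquad\langle x_1,\mathcal Y^mx_2\rangle\ \ (m\le n\text{ odd}),$$
$$\langle y,\mathcal Y^m(x_1+x_2)\rangle\ \ (m\le d-1).$$
Their gradients at $(Pg_1,Pg_2)$ are $2P\mathcal Y^mg_1$, $2P\mathcal Y^mg_2$, $P\mathcal Y^m(g_1+g_2)$ and $P\mathcal Y^mg_3$. These use disjoint members of (A.3), so they are $C^{-d}$-independent. The derivative is $C^d$-Lipschitz because $\|\mathcal YP\|\le C_0$.

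Apply Lemma 3 to keep the quadratic functions fixed and to change the linear ones by $-2\lambda\langle y,\mathcal Y^m(u+v)\rangle$. By (A.2), this is possible when $A$ is large, and the displacement is at most $C^d\delta$. With $(x_1,x_2)$ the solution, define
$$u'=(I-P)u+x_1/\lambda,\qquad v'=(I-P)v+x_2/\lambda,$$
$$W'=Y-\lambda u'v'^\top,\qquad w'=-y-\beta v'.$$
For $a,b\in\{u,v\}$ we then have
$$\langle a',\mathcal Y^mb'\rangle=\langle a,\mathcal Y^mb\rangle\ \ (m\le n),\qquad\langle-y,\mathcal Y^ma'\rangle=\langle y,\mathcal Y^ma\rangle\ \ (m\le d-1).\tag{A.4}$$
For the second identity, note that only one of $u,v$ contributes for each parity of $m$. The case $m=0$ of the first shows that $u',v'$ are unit vectors.

Substitute $\mathcal W=\mathcal Y-\lambda(uv^\top+vu^\top)$ and $w=y-\beta v$ into a basic invariant with exponent $m$. The result is a polynomial in $\operatorname{tr}\mathcal Y^m$ and the inner products $\langle a,\mathcal Y^lb\rangle$, where $a,b\in\{u,v,y\}$ and $l\le m$. The primed invariant is the same polynomial evaluated at $(u',v',-y)$. By (A.4), the two configurations share

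- all basic invariants of degree at most $n$ that do not involve $w$, and
- all basic invariants of degree at most $d$.

Moreover, $\|W'-W\|$, $\|u'-u\|$ and $\|v'-v\|$ are at most $C^d\delta$, and $\|w'+w\|\le2\beta$. Together with the first bound in (A.2), this shows that every remaining basic invariant of degree at most $n$ changes by at most $C^d\delta$.

*Step 3 – A compensating configuration.* Let $\Psi(w)$ list the invariants $\langle w,\mathcal W^mw\rangle$ for even $m\le n-2$ and $\langle w,\mathcal W^m(u+v)\rangle$ for $m\le n-1$. These are all the basic invariants of degree at most $n$ that involve $w$ and are not identically zero. Let $h$ be their change in Step 2, so that $\|h\|\le C^d\delta$.

Their gradients in $w$ are $C^{-d}$-independent by Lemma 2. For large $A$, Lemma 3 therefore gives $w''$ with
$$\Psi(w'')=\Psi(w)-(2/\eta-1)h,\qquad\|w''-w\|\le1.$$

*Step 4 – Matching the moments.* Define $(u^*,v^*,W^*,w^*)$ as follows. On $\mathcal G$, it equals $(u',v',W',w')$ with probability $1-\eta/2$, and $(u,v,W,w'')$ otherwise. Off $\mathcal G$, it equals $(u,v,W,w)$.

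Every basic invariant of degree at most $d$ keeps its value. Every basic invariant of degree at most $n$ keeps its conditional mean given $(W,w)$. A product of total degree at most $2d+1$ contains at most one factor of degree above $d$, so its mean is unchanged.

Apply the same independent Haar element of $O(p)\times O(q)$ to the original and the starred configuration. By Lemma 1, $(W^*,w^*)$ has Gaussian moments up to order $n$ given $(u^*,v^*)$. The same is then true of $(W^*,-w^*)$. For large $A$ we have $\|W^*\|\le\|W\|+1$ and $\|w^*\|\le\|w\|+1$, which gives the norm bound. That bound also holds conditionally, since the group acts transitively on the pairs $(u^*,v^*)$.

Take the second model to be
$$\begin{pmatrix}\lambda u^*\\-\beta\end{pmatrix}v^{*\top}+\begin{pmatrix}W^*\\-w^{*\top}\end{pmatrix}.$$
This matrix equals $M$ whenever the primed configuration is selected, which has probability at least $1-\eta$. The bound on $\|F-F^*\|$ follows from Step 2. This proves (i) and (iii).

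Finally, if $d\ge2$, the Gram matrices of $(u,Wv)$ and of $(v,W^\top u,w)$ are unchanged. After the Haar rotation, these five vectors therefore have the same joint law in both configurations. They determine $E^*F^*$ and $E^{*\top}B^*$, which completes (ii). ∎

## Appendix B. Proof of Theorem 2: Independent factors

Put $n=2D+1$. Use (A.1) for loadings if $D$ is odd and for factors if $D$ is even. Set $\tau=2\theta\|F\|/\sqrt{NT}$ in the first case and $\tau=\|B\|/\sqrt N$ in the second. Given $\tau$, we have $(\lambda u,\beta)\sim\mathcal N(0,\tau^2I)$, and $v$ is independent and uniform. With probability $1-o(1)$,
$$\lambda\asymp\theta,\qquad\tau\asymp\theta/\sqrt q.\tag{B.1}$$

Let $z$ be the vector determined by $B$, so that $z=u$ for odd $D$ and $z=v$ for even $D$. Let $\bar z$ be the other vector. In both cases $\mathcal W^Dz\in\mathbb R^q$. We take $W$ Gaussian and independent of $(B,F)$, and we draw $w$ from a law that depends only on $(W,z)$. This makes $(B,E)$ independent of $F$.

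Steps 1–4 treat the case $\theta^D\le c_1\sqrt q$, where $c_1$ is a small constant. Put $\epsilon=\epsilon_0\min\{1,\theta^{D+1}/\sqrt N\}$, with $\epsilon_0$ another small constant.

*Step 1 – Two shifted Gaussian laws.* Let $G=\mathcal N(0,I_q/q)$. Call $(W,z)$ *regular* if $\|W\|\le C_0$ and the following has $G$-probability at least $1/2$: $\|w\|\le2$, and the vectors $\mathcal W^mz,\mathcal W^mw$, $m\le n$, are $c$-independent. Regularity is rotation invariant. By Lemma 2 and Markov's inequality, it has probability $1-o(1)$. For irregular pairs we draw $w$ from $G$. Now fix a regular pair.

Let $\Psi(w)$ list the nonzero basic invariants of $(z,W,w)$ that involve $w$ and have degree at most $n$. Draw $w_0$ from $G$ conditioned on the two properties above and on
$$\|\Psi(w_0)-\mathbb E_G\Psi\|\le q^{-1/4}.$$
The conditioning event has positive probability by Chebyshev's inequality.

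Write $\Omega=W^\top W$ and $\mathcal L=\{l\ge0:2l+2\le D\}$. The matrix $\mathsf H=(q^{-1}\operatorname{tr}\Omega^{l+l'})_{l,l'\in\mathcal L}$ is within $O(q^{-1/4})$ of the Gram matrix of the vectors $\Omega^lw_0$. Hence $\mathsf H\succeq cI$.

Let $\mu\in\mathbb R^q$ be the component of $\mathcal W^Dz$ orthogonal to $z,\dots,\mathcal W^{D-1}z$, rescaled to length $\epsilon$. By regularity, $\langle\mu,\mathcal W^Dz\rangle\asymp\epsilon$. Choose $S=I-\sum_{l\in\mathcal L}a_l\Omega^l$ so that
$$q^{-1}\operatorname{tr}\{\Omega^l(I-S)\}=\mu^\top\Omega^l\mu\qquad(l\in\mathcal L).$$
This linear system has matrix $\mathsf H$, so $\|S-I\|\le C\epsilon^2\le1/2$. Define $Q_\pm=\mathcal N(\pm\mu,S/q)$. Each component of $\Psi$ of degree at most $D$ has the same mean under $Q_\pm$ as under $G$.

*Step 2 – Restoring the moments.* Write $\Psi-\mathbb E_G\Psi=(q^{-1/2}\xi,h)$, where $\xi$ collects the components of degree at most $D$. Let $\phi$ be the vector of nonconstant monomials $\xi^a$ and $\xi^ah_j$ with $|a|\le n$. Given $(W,z)$, every product of basic invariants of total degree at most $n$ is an affine function of $\phi$.

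The components of $\Psi$ are linear or quadratic forms in a Gaussian vector, with coefficients of bounded norm. The cumulant formulas for such forms give the following facts.

- Under $G$, the vector $\xi$ is centered. Its covariance $\Gamma$ is block diagonal, with one block $2\mathsf H$ and the other a Gram matrix of vectors $\mathcal W^mz$. Thus $cI\preceq\Gamma\preceq CI$.
- Under $Q_\pm$, the vector $\xi$ is centered with covariance $\Gamma+O(\epsilon)$.
- Under all three laws, the cumulants of $\xi$ of each order above two are $O(q^{-1/2})$, and $\mathbb E\|h\|^2\le C(\epsilon^2+1/q)$.

Consequently $\mathbb E_G\phi$ and $\mathbb E_{Q_\pm}\phi$ are within $C(\epsilon+q^{-1/2})$ of $\mathbb E_\pi\phi$. Here $\pi$ is the product of $\mathcal N(0,\Gamma)$ and the uniform law on $\{\|h\|\le\rho\}$, for a small constant $\rho$. The same closeness holds for
$$\phi_*=2\,\mathbb E_G\phi-\tfrac12(\mathbb E_{Q_+}\phi+\mathbb E_{Q_-}\phi).$$

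Let $\pi_L$ be $\pi$ conditioned on $\|\xi\|\le L$, and let $\bar\phi$ and $\Xi$ be the mean and covariance of $\phi$ under $\pi_L$. Uniformly in $L\ge1$ we have $\Xi\succeq cI$, because the density of $\pi_L$ is bounded below on a fixed ball. We also have $\|\bar\phi-\mathbb E_\pi\phi\|\le Ce^{-cL^2}$, and $\|\phi\|\le CL^n$ on the support. Choose $L$ large, then $\epsilon_0$ small and $q$ large. The function
$$1+(\phi_*-\bar\phi)^\top\Xi^{-1}(\phi-\bar\phi)$$
is then a probability density with respect to $\pi_L$, and under it $\phi$ has mean $\phi_*$.

If $\rho$ is small and $q$ is large, Lemma 3 at $w_0$ realizes every $(\xi,h)$ in the support by some $w$ with $\|w\|\le3$. Let $Q_0$ be the resulting law of $w$. We draw $w$ from
$$\tfrac14Q_++\tfrac14Q_-+\tfrac12Q_0 .$$
This mixture gives $\phi$ its Gaussian mean. Average the joint law of $(z,W,w)$ over the group. This changes neither the law of $(z,W)$ nor the components $Q_\pm$, which are equivariant. By Lemma 1 and the norm bounds on $W$ and $w$, the noise is Gaussian to order $n$ given $B$.

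*Step 3 – The shift along the leading singular vector.* Let $(s,\hat u,\hat v)$ be the leading singular triple of $Y$, with $\langle v,\hat v\rangle>0$. Put
$$\Delta=\langle\mu,\hat v\rangle/\langle v,\hat v\rangle .$$
Wedin's theorem gives $\|\hat u-u\|+\|\hat v-v\|\le C/\lambda$. The eigenvector equation for $\mathcal Y$ gives
$$\hat u+\hat v=\frac\lambda s\sum_{m\ge0}s^{-m}\mathcal W^m\big(\langle v,\hat v\rangle u+\langle u,\hat u\rangle v\big).$$
Take the inner product with $\mu$. The terms in $z$ vanish for $m<D$. The term $m=D$ is positive and of order $\epsilon\lambda^{-D}$, and the later terms sum to $O(\epsilon\lambda^{-D-1})$.

The terms in $\bar z$ have total size at most $2\sum_m(2C_0)^{-m}|\langle\mathcal W^m\mu,\bar z\rangle|$. This has mean $O(\epsilon q^{-1/2})$, since $\bar z$ is uniform and independent of $(W,z)$.

For $c_1$ and $\epsilon_0$ small, the following event $\mathcal A$ therefore has probability at least $1/2$: the pair $(W,z)$ is regular, (B.1) holds, and
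$$c\epsilon\theta^{-D}\le\Delta\le\tau.$$
On $\mathcal A$ we have $\sqrt N\Delta/\theta\ge c\psi_D$.

*Step 4 – Pairing the latent states.* Let $\omega=(\tau,\lambda,u,v,W)$. Put $O_1=2\hat u\hat u^\top-I_p$ and $O_2=2\hat v\hat v^\top-I_q$, so that $O_1YO_2=Y$. Define
$$\bar\omega=(\tau,\lambda,O_1u,O_2v,O_1WO_2).$$
Given $(\tau,\lambda,Y)$, the pair $(u,v)$ has density proportional to $\exp(q\lambda u^\top Yv)$. Hence $\omega\mapsto\bar\omega$ is a measure-preserving involution. It fixes $Y$, $\Delta$ and $\mathcal A$, and it replaces $(\mu,S)$ by $(O_2\mu,O_2SO_2)$.

A *state* is a triple $(\omega,\varsigma,\beta)$, where $\varsigma=\pm1$ indicates that $w$ is drawn from $Q_\varsigma$. In this state, $y\sim\mathcal N(\beta v+\varsigma\mu,S/q)$. Pair it with the state
$$(\bar\omega,-\varsigma,\beta+2\varsigma\Delta).$$

Let $\Pi$ be the law under which $\omega$ is conditioned on $\mathcal A$, $\varsigma$ is a fair sign, and $\beta+\varsigma\Delta$ is uniform on $[-\tau,\tau]$. The pairing preserves $\Pi$. Since $\beta\mid\omega\sim\mathcal N(0,\tau^2)$ and $\Delta\le\tau$, the actual law of the states dominates $c\,\Pi$.

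In paired states, the means of $y$ have the same component along $\hat v$. They differ by
$$2(\beta+\varsigma\Delta)(I-\hat v\hat v^\top)v,$$
which has norm at most $C\tau/\lambda\le Cq^{-1/2}$. The matrices $S$ and $O_2SO_2$ have eigenvalues in $[1/2,3/2]$ and differ by a matrix of rank at most two. The Kullback–Leibler divergence between the two laws of $y$ is therefore bounded. Their overlap satisfies
$$\int\min(dP,dP')\ge\tfrac12e^{-\mathrm{KL}(P,P')}\ge c$$
(Tsybakov, 2009, Lemma 2.6).

Discard the exponentially unlikely event $\|w\|>3$. Lemma 4 then shows that the probabilities of $\{\ell\ge c\psi_D\}$ in the two states sum to at least $c$. Averaging over $\Pi$ proves the theorem in this case.

*Step 5 – The remaining case.* If $\theta^D>c_1\sqrt q$, then $\psi_D\asymp1/\theta$. Take Gaussian noise, keep $\omega$ fixed, and pair each $\beta\in[-\tau,\tau]$ with $\beta+q^{-1/2}$. The divergence is $1/2$. On (B.1), the density of $\beta$ is at least $c/\tau$ at both points. The argument at the end of Step 4 applies again. ∎

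## Appendix C. Proof of Theorem 3: First-order expansion

### C.1 A useful lemma

In this appendix $M=X/\sqrt T$ and $W=E/\sqrt T$, and $\mathcal W$ acts on $\mathbb R^{N+T}$. Let $\Pi$ be the projection onto $\operatorname{col}(B)\oplus\operatorname{col}(F)$.

Let $\mathcal E$ be the event $\|E\|\le K\sqrt N$. Under Assumption 3, we also require $\|F^\top F/T-I\|\le1/2$ and $\|F\|_{2,\infty}\le C\sqrt{\log N}$. Sub-Gaussian concentration (Vershynin, 2018, Theorem 4.6.1, and a union bound) gives $\mathbb P(\mathcal E)\ge1-C/N$. On $\mathcal E$,
$$\|W\|\le C,\qquad\Lambda,\widehat\Sigma\succeq(\theta/4)I,\qquad\|U\|_{2,\infty},\|V\|_{2,\infty}\le C\sqrt{\log N/N}.$$

Fix a coordinate $j$ with basis vector $e_j$. Put $D=D_B$ if $j$ is a unit and $D=D_F$ if $j$ is a date. Let $\zeta_m=\|\Pi\mathcal W^me_j\|1_{\mathcal E}$.

**Lemma 5.** We have $\mathbb E\zeta_1+\mathbb E\|U^\top WV\|1_{\mathcal E}\le C/\sqrt N$. For $2\le m\le D$,
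$$\mathbb E\zeta_m\le(C\sqrt m)^m\sqrt{\log N/N}.$$

*Proof.* The covariance matrix of the entries of $E$ has spectral norm at most $2K^2$. This gives the first bound.

Under Assumption 3, suppose that $x=\mathcal W^me_j$ lies in $\mathbb R^T$. Then $\mathbb E[\|F^\top x\|^2\mid E]=r\|x\|^2$, so $\mathbb E\zeta_m\le C^m/\sqrt N$. In every other case $m\le d$, by the definition of $D$. It then suffices to bound $\mathbb E\langle a,\mathcal W^me_j\rangle^2$ for a deterministic $a$ with entries at most $K\sqrt{\log N/N}$ in absolute value.

Expand the square as a sum over pairs of walks of length $m$ from $j$ in the complete bipartite graph of units and dates. List their edges as $a_1,\dots,a_{2m}$. Expand each moment as a sum of products of cumulants over partitions of $\{1,\dots,2m\}$. Only partitions without singletons contribute, and these have $b\le m$ blocks.

Fix a partition and order its blocks by their least elements. The first edge of each block contains $j$ or meets the preceding edge, which belongs to an earlier block. Given the earlier blocks, it thus has at most $N+T$ possible values. Drop all other constraints and sum out the blocks from last to first. By Assumption 1, a block of size $l$ contributes at most $(N+T)K^l\,l!$.

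The sum of $\prod l!$ over all partitions into $b$ blocks is the Lah number $\binom{2m-1}{b-1}(2m)!/b!$, which is at most $4^m(2m)^{2m-b}$. Hence
$$\mathbb E\langle a,\mathcal W^me_j\rangle^2\le\frac{K^2\log N}{N}\,\frac{(4K^2)^m}{T^m}\sum_{b\le m}(N+T)^b(2m)^{2m-b}\le(Cm)^m\frac{\log N}N.\qquad∎$$

### C.2 Proof of Theorem 3

We work on $\mathcal E$.

*Step 1 – Expanding the singular vectors.* Stack $\widehat U$ and $\widehat V$ into $\widehat\Phi$. The singular vector equations give
$$\widehat\Phi=\Phi_1+\mathcal W\widehat\Phi\widehat\Sigma^{-1},$$
where $\Pi\Phi_1=\Phi_1$ and $\|\Phi_1\|\le3$. Iterating,
$$\mathcal W\widehat\Phi=\sum_{m=1}^D\mathcal W^m\Phi_1\widehat\Sigma^{1-m}+\mathcal W^{D+1}\widehat\Phi\widehat\Sigma^{-D}.\tag{C.1}$$
Put $\rho_j=\|e_j^\top\mathcal W(I-\Pi)\widehat\Phi\|$. Since $\|\Phi_1-\Pi\widehat\Phi\|\le C/\theta$, we obtain
$$\rho_j\le C\zeta_1/\theta+3\sum_{m=2}^D(4/\theta)^{m-1}\zeta_m+(C/\theta)^D .$$
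We have $\theta\ge C\sqrt D$, so the bounds from Lemma 5 sum to at most a constant times the term $m=2$. Therefore
$$\sqrt N\,\mathbb E\rho_j1_{\mathcal E}\le C\sqrt{\log N}/\theta+\sqrt N(C/\theta)^D.\tag{C.2}$$

*Step 2 – Controlling the alignment.* Put $H_U=\widehat U^\top U$ and $H_V=\widehat V^\top V$. Weyl's inequality gives
$$\|\Lambda V^\top(I-\widehat V\widehat V^\top)\|=\|(M-W)(I-\widehat V\widehat V^\top)\|\le2\|W\|.$$
Hence $\|(I-\widehat V\widehat V^\top)V\|\le C/\theta$. The same bounds hold for $U$. For $H\in\{H_U,H_V\}$, it follows that
$$\|I-H^\top H\|\le C/\theta^2,\qquad\|\Lambda(I-H^\top H)\|\le C/\theta.$$
The identity $R-H_V=R\{I+(H_V^\top H_V)^{1/2}\}^{-1}(I-H_V^\top H_V)$ then gives $\|R-H_V\|\le C/\theta^2$ and $\|(R-H_V)\Lambda\|\le C/\theta$.

*Step 3 – Loadings.* Since $\widehat B=M\widehat V$,
$$\widehat B-B^\circ=U\Lambda(H_V-R)^\top+WVH_V^\top+W(I-VV^\top)\widehat V.$$
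Row $i$ of the last term has norm $\rho_i$. Thus
$$T^{-1/2}\|\mathrm{rem}_i^B\|\le C\|U_{i\cdot}\|/\theta+C\zeta_1/\theta^2+\rho_i.$$
Lemma 5 and (C.2) give the stated bound.

*Step 4 – Factors.* We have $\widehat V\widehat\Sigma=V\Lambda H_U^\top+W^\top\widehat U$ and $H_V\Lambda=\widehat\Sigma H_U-\widehat V^\top W^\top U$. These identities give
$$(\widehat VR-V)\Lambda-W^\top U=(W^\top\widehat UH_U-W^\top U)-V\Lambda(I-H_U^\top H_U)+\widehat V\{(R-H_V)\Lambda-\widehat V^\top W^\top U\}.$$

In row $t$, the first term has norm at most $\rho_t+C\zeta_1/\theta^2$. The second has norm at most $C\|V_{t\cdot}\|/\theta$. The matrix in braces has norm at most $C/\theta+\|U^\top WV\|$, which is bounded. The first identity of Step 1 gives $\|\widehat V_{t\cdot}\|\le3\|V_{t\cdot}\|+C(\zeta_1+\rho_t)/\theta$. Altogether,
$$T^{-1/2}\|\mathrm{rem}_t^F\|\le C\rho_t+C\zeta_1/\theta+C\|V_{t\cdot}\|\big(\theta^{-1}+\|U^\top WV\|\big).$$
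The result follows from Lemma 5, (C.2) and $\theta\le\sqrt N$. ∎

## Appendix D. Proofs of the corollaries

**Proof of Corollary 1.** By Lemma 5, the leading terms in Theorem 3 have bounded expected norm on $\mathcal E$. Dividing the expansions by $\theta$ gives the upper bounds, since $\mathbb P(\mathcal E^c)\le C/\theta$.

For the lower bound over $\mathcal P_k^{\rm ind}(\theta)$, apply Theorem 2 with $D=D_F$ or $D=D_B$. In both cases $2D+1\ge k$. The random $B$ satisfies Assumption 3 with probability $1-o(1)$. Hence some admissible $B$ has $\mathbb P(\ell\ge c\psi_D\mid B)\ge c/2$.

For $\mathcal P_k^{\rm fix}(\theta)$, apply Theorem 1 with $\eta=1/4$. Uniform vectors on spheres satisfy the incoherence bounds with probability $1-o(1)$. On that event, each model belongs to the class conditionally on its loadings and factors. Part (iii) and Lemma 4 give
$$\mathcal R\ge c\varphi,\tag{D.1}$$
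with $c$ independent of $k$. Comparing $\beta=0$ with $\beta=q^{-1/2}$ under Gaussian noise, for fixed incoherent $u,v$, gives $\mathcal R\ge c/\theta$. For fixed $k$, the larger of these two bounds has order $\psi_d$. ∎

**Proof of Corollary 2.** The classes decrease in $k$. In (i) we may therefore take $k=\lceil(1+\epsilon)\log N/\log\theta\rceil$. Then $\sqrt N(C/\theta)^d\to0$, and Theorem 3 applies. In (ii), we have $\sqrt N(C_1\theta)^{-d}\to\infty$, so $\theta\varphi\to\infty$. The claim follows from (D.1). ∎

**Proof of Corollary 3.** With probability at least $1-\eta-o(1)$, the two panels in Theorem 1 coincide and Lemma 4 applies. Their targets are then $R\varphi$ and $-R\varphi$. The interval misses each target with probability at most $a+o(1)$. A union bound shows that it contains both with the stated probability. ∎

## References

Agterberg, J., Lubberts, Z. and Priebe, C. E. (2022). Entrywise estimation of singular vectors of low-rank matrices with heteroskedasticity and dependence. *IEEE Transactions on Information Theory*, 68.

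Alon, N. and Nussboim, A. (2008). $k$-wise independent random graphs. *Proceedings of FOCS*.

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica*, 71.

Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. *Journal of Econometrics*, 235. arXiv:2109.03773.

Brillinger, D. R. (1975). *Time Series: Data Analysis and Theory*. Holt, Rinehart and Winston.

Cape, J., Tang, M. and Priebe, C. E. (2019). Signal-plus-noise matrix models: eigenvector deviations and fluctuations. *Biometrika*, 106.

Choi, J. and Yuan, M. (2024). High dimensional factor analysis with weak factors. arXiv:2402.05789.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proceedings of FOCS*.

Eldridge, J., Belkin, M. and Wang, Y. (2018). Unperturbed: spectral analysis beyond Davis–Kahan. *Proceedings of ALT*.

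Erdős, L., Krüger, T. and Schröder, D. (2019). Random matrices with slow correlation decay. *Forum of Mathematics, Sigma*, 7.

Fan, J., Yan, Y. and Zheng, Y. (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.

Jiang, P., Uematsu, Y. and Yamagata, T. (2023). Revisiting asymptotic theory for principal component estimators of approximate factor models. arXiv:2311.00625.

Kunisky, D., Moore, C. and Wein, A. S. (2024). Tensor cumulants for statistical inference on invariant distributions. *Proceedings of FOCS*.

Lyu, Z. and Yuan, M. (2025). Weak factor analysis via temporally weighted PCA. arXiv:2508.15675.

Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. *Journal of Econometrics*, 168.

Silverstein, J. W. (1985). The smallest eigenvalue of a large dimensional Wishart matrix. *Annals of Probability*, 13.

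Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Weyl, H. (1939). *The Classical Groups*. Princeton University Press.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
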